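\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\ev}{\Diamond}
\newcommand{\hf}{\Box}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\R}{\mathbin{\mathcal R}}
\newcommand{\lang}{\mathcal L}
\newcommand{\ts}[1]{\llbracket #1\rrbracket}
\newcommand{\down}{{\downarrow}}
\newcommand{\case}[1]{\par\smallskip\noindent\textsc{#1}}

\title{Short undefinability proofs for\\ intuitionistic temporal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of two theorems of Balbiani, Boudou, Di\'eguez and
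Fern\'andez-Duque on intuitionistic linear temporal logic: $\hf$
(`henceforth') has no definition from $\nx$ (`next') and $\U$ (`until') over
finite here-and-there models, and $\ev$ (`eventually') has no definition from
$\nx$ and $\hf$ over finite expanding models. Each proof is one induction on
formulas and uses no bisimulations. The second takes place on a finite chain
and applies with $\R$ (`release') in place of $\hf$. A separate, longer
induction shows that $\ev$ has no definition from $\nx$ and $\R$ over finite
persistent models.
\end{abstract}

\section{Introduction}

Linear temporal logic can be given an intuitionistic base by interpreting
implication through a partial order and the tenses through an
order-preserving map. Models of this kind are called \emph{expanding}, and
their logic is $\mathsf{ITL^e}$ \cite{BDF17}. The \emph{persistent} models form
a subclass, and the \emph{here-and-there} models a still smaller one. In all
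three classes the De Morgan laws that link $\ev$ to $\hf$ and $\U$ to $\R$
break down. One may then ask whether some less obvious formula does their job.
This can happen: over here-and-there models, $\ev$ is definable from $\nx$ and
$\hf$ \cite[Proposition~5]{BBDF18}. The earlier work closest to ours is the
following.

\begin{itemize}\itemsep0pt
\item Balbiani and Di\'eguez \cite{BD16} proved that $\hf$ is not definable
from $\ev$ in temporal here-and-there logic.

\item Balbiani, Boudou, Di\'eguez and Fern\'andez-Duque
\cite[Theorems~4 and~5]{BBDF18} proved that $\nx$ and $\U$ do not define $\hf$
over finite here-and-there models, and that $\nx$ and $\hf$ do not define $\ev$
over finite expanding models. They introduce a notion of bounded bisimulation
for each tense, prove a preservation lemma for each notion, and then construct
such bisimulations on two families of models.

\item In \cite{BBDF20} the same authors use bounded bisimulations to extend the
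second result to $\R$ and to persistent models.

\item Another route to undefinability is to find a family of truth values that
is closed under the permitted connectives and omits the target. It goes back
at least to McKinsey \cite{McK39}. Knight, Naumov, Shi and Suntharraj
\cite{KNSS22} develop it under the name \emph{truth set algebra}; in their
Section~3.2 they separate $\ev$ from $\nx$ classically by counting occurrences
of $\nx$.
\end{itemize}

In this paper we take the last route to both theorems of \cite{BBDF18}. The
idea is that $\varphi\U\psi$ is implied by $\psi$, so it cannot make a large
truth set small, while $\varphi\R\psi$ implies $\psi$, so it cannot make a
small truth set large. The formula $\varphi\to\psi$ is also implied by $\psi$,
and this gives the first theorem. On a chain, $\varphi\to\psi$ is either true
everywhere or equivalent to $\psi$, as is familiar from G\"odel--Dummett logic
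\cite{Dum59}. So we let time run up a single chain, and the second theorem
follows by the dual argument, with $\R$ in place of $\hf$.

This choice of model is the main new ingredient. Our model for the first
theorem is a small variant of the one in \cite{BBDF18}, where the `until'
clause is likewise met at the present moment. The two proofs are complete at
Theorems~\ref{ThmBox} and~\ref{ThmDiam} and rely on no cited result.
Section~\ref{SecPers} is a supplement which they do not use.

\section{Syntax and semantics}

The language $\lang$ is built from propositional variables and $\bot$ by the
binary connectives $\wedge,\vee,\to,\U,\R$ and the unary connectives
$\nx,\ev,\hf$. We abbreviate $\bot\to\bot$ by $\top$. As in \cite{BBDF18},
each of the fragments $\lang_{\U}$, $\lang_{\R}$, $\lang_{\hf}$ allows the
variables, $\bot,\wedge,\vee,\to,\nx$, and the one tense shown.

\subsection{Dynamic posets}

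A \emph{dynamic poset} $(W,\peq,S)$ is a non-empty poset with an
order-preserving map $S\colon W\to W$. An \emph{expanding model}, or just
\emph{model}, adds an upward closed set $V(p)\subseteq W$ for each variable
$p$. We put $w\models p$ iff $w\in V(p)$, read $\bot,\wedge,\vee$ classically
at each world, and set
\[
\begin{array}{lcl}
w\models\varphi\to\psi &\text{iff}&
 \text{every $v\seq w$ satisfying $\varphi$ satisfies $\psi$;}\\
w\models\nx\varphi &\text{iff}& S(w)\models\varphi;\\
w\models\ev\varphi &\text{iff}& S^j(w)\models\varphi\text{ for some }j\ge0;\\
w\models\hf\varphi &\text{iff}& S^j(w)\models\varphi\text{ for all }j\ge0;\\
w\models\varphi\U\psi &\text{iff}&
 \text{for some $j\ge0$, $S^j(w)\models\psi$ and $S^i(w)\models\varphi$ for all $i<j$;}\\
w\models\varphi\R\psi &\text{iff}&
 \text{for all $j\ge0$, $S^j(w)\models\psi$ or $S^i(w)\models\varphi$ for some $i<j$.}
\end{array}
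\]
Thus $\ev\varphi$ is equivalent to $\top\U\varphi$, and $\hf\varphi$ to
$\bot\R\varphi$. The \emph{truth set} of $\varphi$ is
$\ts\varphi=\{w\in W\mid w\models\varphi\}$. Since every $S^j$ preserves
$\peq$, each clause turns upward closed sets into upward closed sets. Hence
all truth sets are upward closed; we call this \emph{monotonicity}.

A formula is \emph{$\lang'$-definable over} a class of models if a single
formula of the fragment $\lang'$ has the same truth set as it in every model of
the class. A connective is definable if the result of applying it to distinct
variables is. In all the models we construct, variables other than $p$ are
false everywhere.

\subsection{Persistent and here-and-there models}

A model is \emph{persistent} if every $v\seq S(w)$ has the form $S(u)$ for
some $u\seq w$. It is a \emph{here-and-there model} if $W=T\times\{0,1\}$, the
only strict inequalities are $(t,0)\prec(t,1)$ for $t\in T$, and
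$S(t,i)=(f(t),i)$ for some $f\colon T\to T$. Here-and-there models are
persistent.

\section{Truth sets for $\U$ and $\R$}\label{SecSets}

In this section we describe two families of models, shown in
Figure~\ref{FigModels}, in which time counts down to $0$. On the first,
$\lang_{\U}$ defines only empty or large sets. On the second, $\lang_{\R}$
defines only full or small sets.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node (a0) at (0,0) [label=below:{$(n,0)$}] {$\bullet$};
\node (a1) at (0,1.3) [label=above:{$(n,1)$}] {$\bullet$};
\node (b0) at (2,0) [label=below:{$(1,0)$}] {$\bullet$};
\node (b1) at (2,1.3) [label=above:{$(1,1)$}] {$\bullet$};
\node (c0) at (3.5,0) [label=below:{$(0,0)$}] {$\circ$};
\node (c1) at (3.5,1.3) [label=above:{$(0,1)$}] {$\bullet$};
\foreach \x in {a,b,c} \draw[dashed,->] (\x0) -- (\x1);
\foreach \y in {0,1} {
  \draw[dotted,thick] (a\y) -- (b\y);
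  \draw[->] (b\y) -- (c\y);
  \path[->] (c\y) edge[loop right] (c\y);
}
\node (z) at (7.5,2) [label=left:{$0$}] {$\bullet$};
\node (o) at (7.5,1.1) [label=left:{$1$}] {$\circ$};
\node (m) at (7.5,0.2) [label=left:{$n$}] {$\circ$};
\node (f) at (7.5,-0.7) [label=left:{$\infty$}] {$\circ$};
\draw[dashed,->] (o) -- (z);
\draw[dotted,thick] (m) -- (o);
\draw[dashed,->] (f) -- (m);
\path[->] (o) edge[bend right=45] (z);
\path[->] (z) edge[loop right] (z);
\path[->] (f) edge[loop right] (f);
\end{tikzpicture}
\caption{The models $\mathcal H_n$ (left) and $\mathcal C_n$ (right), with $S$
solid, $\peq$ dashed, and $V(p)$ filled in.}\label{FigModels}
\end{figure}

\begin{definition}
Let $\mathcal H_n$ be the here-and-there model on
$W=\{0,\dots,n\}\times\{0,1\}$ with $S(t,i)=(\max\{t-1,0\},i)$ and
$V(p)=W\setminus\{(0,0)\}$. Put $A_k=\{(t,i)\in W\mid t>k\text{ or }i=1\}$.
\end{definition}

\begin{lemma}\label{LemU}
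If $\varphi\in\lang_{\U}$ has at most $k$ occurrences of $\nx$, then in
$\mathcal H_n$ either $\ts\varphi=\varnothing$ or $\ts\varphi\supseteq A_k$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$, for all $k$ at once. We have
$\ts p=A_0\supseteq A_k$, while $\bot$ and the other variables have empty truth
sets. The property is preserved by intersections and unions, which handles
$\wedge$ and $\vee$.

\case{Case $\varphi=\nx\psi$.} Here $k\ge1$, and $\ts\psi$ is empty or contains
$A_{k-1}$. Since $S$ maps $A_k$ into $A_{k-1}$, the set $\ts\varphi$ is empty or
contains $A_k$.

\case{Case $\varphi=\theta\U\psi$.} If $\ts\psi$ is empty, so is $\ts\varphi$.
Otherwise $\ts\varphi\supseteq\ts\psi\supseteq A_k$.

\case{Case $\varphi=\theta\to\psi$.} If $\ts\psi$ is non-empty, then
$\ts\varphi\supseteq\ts\psi\supseteq A_k$ by monotonicity. If $\ts\theta$ is
empty, then $\ts\varphi=W$. Otherwise every world $(t,1)$ satisfies $\theta$ and
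refutes $\psi$, so $\ts\varphi$ is empty.
\end{proof}

\begin{definition}
Let $\mathcal C_n$ be the model on the chain
$W=\{\infty\prec n\prec\dots\prec1\prec0\}$ with $S(\infty)=\infty$,
$S(t)=\max\{t-1,0\}$ for $t\ne\infty$, and $V(p)=\{0\}$. Put
$B_k=W\cap\{0,\dots,k\}$.
\end{definition}

This is a model, because $S$ preserves the order and $0$ is the top world.

\begin{lemma}\label{LemR}
If $\varphi\in\lang_{\R}$ has at most $k$ occurrences of $\nx$, then in
$\mathcal C_n$ either $\ts\varphi=W$ or $\ts\varphi\subseteq B_k$.
\end{lemma}

\begin{proof}
Again we use induction on $\varphi$. The truth sets of $\bot$ and of the
variables lie in $B_0$, and the property is preserved by intersections and
unions.

\case{Case $\varphi=\nx\psi$.} Here $k\ge1$, and $\ts\psi$ is $W$ or lies in
$B_{k-1}$. Since $S(w)\in B_{k-1}$ implies $w\in B_k$, the set $\ts\varphi$ is
$W$ or lies in $B_k$.

\case{Case $\varphi=\theta\R\psi$.} If $\ts\psi$ is $W$, so is $\ts\varphi$.
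Otherwise $\ts\varphi\subseteq\ts\psi\subseteq B_k$.

\case{Case $\varphi=\theta\to\psi$.} If $\ts\varphi\ne W$, some $v$ satisfies
$\theta$ and refutes $\psi$. In particular $\ts\psi\ne W$, so
$\ts\psi\subseteq B_k$. Let $w\models\varphi$. Then $w\not\peq v$, so $v\peq w$
by linearity. Thus $w$ satisfies $\theta$ by monotonicity, and hence satisfies
$\psi$. This shows that $\ts\varphi\subseteq\ts\psi\subseteq B_k$.
\end{proof}

\section{Undefinability of $\hf$ and $\ev$}

It remains to compute the truth sets of $\hf p$ and $\ev p$.

\begin{theorem}\label{ThmBox}
Over finite here-and-there models, $\hf$ is not $\lang_{\U}$-definable.
\end{theorem}

\begin{proof}
Let $\varphi\in\lang_{\U}$ have $k$ occurrences of $\nx$. In
$\mathcal H_{k+1}$, the formula $\hf p$ holds exactly at the worlds $(t,1)$.
This set is non-empty and omits $(k+1,0)\in A_k$, so it differs from
$\ts\varphi$ by Lemma~\ref{LemU}.
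\end{proof}

\begin{theorem}\label{ThmDiam}
Over finite expanding models, even linearly ordered ones, $\ev$ is not
$\lang_{\R}$-definable, and hence not $\lang_{\hf}$-definable.
\end{theorem}

\begin{proof}
Let $\varphi\in\lang_{\R}$ have $k$ occurrences of $\nx$. In $\mathcal C_{k+1}$
we have $\ts{\ev p}=\{0,\dots,k+1\}$. This set omits $\infty$ and does not lie
in $B_k$, so it differs from $\ts\varphi$ by Lemma~\ref{LemR}. The claim for
$\lang_{\hf}$ follows by rewriting each $\hf\psi$ as $\bot\R\psi$.
\end{proof}

The corresponding facts about the binary tenses follow at once.

\begin{corollary}
The connective $\R$ is not $\lang_{\U}$-definable over finite here-and-there
models, and $\U$ is not $\lang_{\R}$-definable over finite expanding models.
\end{corollary}

\begin{proof}
Substituting $\bot$ for $q$ in a definition of $q\R p$ would define $\hf p$.
Substituting $\top$ for $q$ in a definition of $q\U p$ would define $\ev p$.
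\end{proof}

The infinite chain gives the extension to persistent models found in
\cite{BBDF20}.

\begin{corollary}\label{CorPers}
Over the class of all persistent models, neither $\ev$ nor $\U$ is
$\lang_{\R}$-definable.
\end{corollary}

\begin{proof}
Define a model like $\mathcal C_n$, but on $W=\mathbb N\cup\{\infty\}$. It is
persistent: given $v\seq S(w)$, take $u=w$ if $v=S(w)$, and $u=v+1$ otherwise.
The proof of Lemma~\ref{LemR} does not use finiteness, and
$\ts{\ev p}=\ts{\top\U p}=\mathbb N$ is neither $W$ nor a subset of any $B_k$.
\end{proof}

\begin{remark}\label{RemDepth}
The models used for $\ev$ in \cite{BBDF18} have no chain of three worlds. This
is not part of the theorem stated there, but it too can be had directly. Up to
renumbering, those models are obtained from $\mathcal H_n$ by resetting
$S(0,i)=(n,0)$ and $V(p)=\{(0,1)\}$. Every orbit then contains all the worlds
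$(t,0)$, so by monotonicity each $\ts{\hf\psi}$ is $\varnothing$ or $W$. It
follows by induction that an $\lang_{\hf}$-formula with at most $k$ occurrences
of $\nx$ has the same value at $(t,0)$ and $(t,1)$ whenever $t>k$: the
connectives $\wedge,\vee,\to$ preserve agreement on such a pair, and $\nx$
lowers $t$ by one. But $\ev p$ holds at $(n,1)$ and fails at $(n,0)$.
\end{remark}

\section{Finite persistent models}\label{SecPers}

The chains of Theorem~\ref{ThmDiam} are not persistent, and that of
Corollary~\ref{CorPers} is not finite. In this section we obtain both
properties together. As we recall it, the argument of \cite{BBDF20} uses
finite models whose valuation is governed by the largest power of $2$ dividing
the time. We borrow that idea, and claim no novelty for the statement of
Theorem~\ref{ThmPers}.

By a \emph{class of level $k$} we mean a set $X=r+2^k\mathbb Z$, where
$r\in\mathbb Z$ and $k\ge0$.

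\begin{definition}
The model $\mathcal D$ has two worlds $X$ and $X^-$ for each class $X$, both
assigned the level of $X$. Its order is the least reflexive relation with
$X\peq Y$ and $X^-\peq Y$ whenever $X\subseteq Y$. We put $S(X)=X+1$,
$S(X^-)=(X+1)^-$ and $V(p)=\{X\mid 0\in X\}$.
\end{definition}

The map $S$ is a level-preserving order automorphism, and the worlds above any
given world form a chain. Write $\down X=\{w\mid w\peq X\}$. As $X$ ranges over
the classes of level $k$, the sets $\down X$ partition the worlds of level at
least $k$, and $S$ permutes these $2^k$ sets cyclically. Since
$\ts{\nx^ip}=\{X\mid -i\in X\}$, we have:
\begin{equation}\label{EqOff}
\text{if $-i\notin X$, then $\nx^ip$ is false throughout $\down X$.}
\end{equation}

Call $\bot$, $\top$ and the formulas $\nx^ip$ ($i\ge0$) \emph{basic}. A formula
is \emph{$k$-tame} if, for each class $X$ of level $k$, it agrees on $\down X$
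with some basic formula, which may depend on $X$. It is then $l$-tame for all
$l\ge k$, using the same basic formulas. It is \emph{tame} if it is $k$-tame
for some $k$.

\begin{lemma}\label{LemTame}
Every formula of $\lang_{\R}$ is tame.
\end{lemma}

\begin{proof}
The variables and $\bot$ are tame, so it suffices to show that the connectives
preserve tameness. If $\psi$ agrees with a basic $\beta$ on $\down(X+1)$, then
$\nx\psi$ agrees on $\down X$ with $\nx\beta$, which is equivalent to a basic
formula. This handles $\nx$.

Now let $\theta$ and $\psi$ be tame. Finitely many basic formulas witness
this, and they do so at all large levels. Fix such a level $k$ with $2^k$
greater than every exponent $i$ occurring among them. A class $X$ of level $k$
contains $-i$ for at most one of these exponents. By \eqref{EqOff}, there is
therefore some $i\ge0$ with $-i\in X$ such that $\theta$ and $\psi$ agree on
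$\down X$ with members $\alpha$ and $\beta$, respectively, of the chain
$\bot<\nx^ip<\top$. On $\down X$, the formulas $\theta\wedge\psi$ and
$\theta\vee\psi$ agree with $\min\{\alpha,\beta\}$ and $\max\{\alpha,\beta\}$,
so both are $k$-tame.

\case{Case $\theta\to\psi$.} Take $X,\alpha,\beta$ as above. If $\theta\to\psi$
fails at $X$, it fails throughout $\down X$. Suppose that it holds at $X$, and
let $w\peq X$. Every $v\seq w$ is comparable with $X$, and no $v\seq X$ is a
counterexample to the implication. Hence $w\models\theta\to\psi$ iff every $v$
with $w\peq v\peq X$ that satisfies $\alpha$ satisfies $\beta$. So on $\down X$
the implication agrees with $\top$ if $\alpha\le\beta$, and with $\beta$ if
$\alpha=\top$. The only other possibility, $\alpha=\nx^ip$ and $\beta=\bot$, is
excluded because $X$ satisfies both $\nx^ip$ and $\theta\to\psi$.

\case{Case $\theta\R\psi$.} If $\psi$ holds at all worlds of level at least
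$k$, so does $\theta\R\psi$, which is then $k$-tame. Otherwise $\psi$ agrees
with $\bot$ or some $\nx^ip$ on $\down X$, for some $X$ of level $k$. By
\eqref{EqOff}, $\psi$ is false throughout $\down Y$ for one of the two classes
$Y\subset X$ of level $k+1$. Every world of level at least $k+1$ enters
$\down Y$ in fewer than $m=2^{k+1}$ steps. The clause for $\R$ only needs to be
checked at the first $j$ where $\psi$ fails. So on these worlds $\theta\R\psi$
agrees with
\[
\bigwedge_{j<m}\Big(\nx^j\psi\vee\bigvee_{l<j}\nx^l\theta\Big),
\]
where an empty disjunction is $\bot$. This formula is tame by closure under
$\nx$, $\wedge$ and $\vee$. Since tameness depends only on worlds of large
level, $\theta\R\psi$ is tame.
\end{proof}

\begin{theorem}\label{ThmPers}
Over finite persistent models, $\ev$ is not $\lang_{\R}$-definable.
\end{theorem}

\begin{proof}
For each $n$, the worlds of level at most $n$ form a finite upward closed set
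on which $S$ is an order automorphism. They thus form a finite persistent
model, in which they satisfy the same formulas as in $\mathcal D$. A definition
of $\ev p$ over finite persistent models would therefore define it in
$\mathcal D$, and $\ev p$ would be tame by Lemma~\ref{LemTame}.

However, $\ev p$ agrees with no basic formula on any $\down X$. It fails at
$X^-$, unlike $\top$. It holds at both classes of the next level contained in
$X$, unlike $\bot$ and each $\nx^ip$.
\end{proof}

\section{Conclusions}

We have derived both undefinability theorems of \cite{BBDF18} from a pair of
dual dichotomies: truth sets of $\lang_{\U}$ in $\mathcal H_n$ are empty or
large, and truth sets of $\lang_{\R}$ in $\mathcal C_n$ are full or small.
Neither induction looks at the left argument of $\U$ or $\R$, which is why the
nested quantifiers of the corresponding bisimulation clauses can be avoided.

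The persistent models that we used for $\ev$ contain arbitrarily long chains.
Without persistence, chains of two worlds suffice for $\lang_{\hf}$
(Remark~\ref{RemDepth}), whereas $\ev$ is $\lang_{\hf}$-definable over
here-and-there models \cite[Proposition~5]{BBDF18}. Our arguments do not
address the following.

\begin{question}
For which $d$ is $\ev$ definable in $\lang_{\hf}$ over the persistent models
whose chains have at most $d$ worlds, and how long must a definition be?
\end{question}

\begin{thebibliography}{9}

\bibitem{BBDF18}
P.~Balbiani, J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque.
Bisimulations for intuitionistic temporal logics.
arXiv:1803.05078, 2018.

\bibitem{BBDF20}
P.~Balbiani, J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque.
Intuitionistic linear temporal logics.
\emph{ACM Transactions on Computational Logic} 21(2), 2020.
arXiv:1912.12893.

\bibitem{BD16}
P.~Balbiani and M.~Di\'eguez.
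Temporal here and there.
In \emph{Logics in Artificial Intelligence (JELIA)}, 2016.

\bibitem{BDF17}
J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque.
A decidable intuitionistic temporal logic.
In \emph{Computer Science Logic (CSL)}, 2017. arXiv:1704.02847.

\bibitem{Dum59}
M.~Dummett.
A propositional calculus with denumerable matrix.
\emph{Journal of Symbolic Logic} 24:97--106, 1959.

\bibitem{KNSS22}
S.~Knight, P.~Naumov, Q.~Shi and V.~Suntharraj.
Truth set algebra: a new way to prove undefinability.
arXiv:2208.04422, 2022.

\bibitem{McK39}
J.~C.~C.~McKinsey.
Proof of the independence of the primitive symbols of Heyting's calculus of
propositions.
\emph{Journal of Symbolic Logic} 4:155--158, 1939.

\end{thebibliography}

\end{document}
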